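# Non-Rigid Designators in Free Description Logics with Threshold Belief

Claude

*Autonomous unpublished manuscript*

**Abstract.** Referring expressions such as 'the winner of the lottery' are *non-rigid*: they denote different objects in the different states that an agent considers possible. For knowledge this is computationally harmless, since satisfiability in the epistemic free description logic $\mathbf{S5}_{\mathcal{ALCO}^\iota_u}$ is NExpTime-complete. We show that this result depends on the agent being certain. We add a belief operator, read as 'with probability at least $p$', which coincides with knowledge at $p=1$. For every real $0<p<1$, a single non-rigid name makes satisfiability undecidable, already for $\mathcal{ELO}$ ontologies with $\bot$ and the possibility and belief operators. With rigid names and no definite descriptions, it is decidable for every computable $p$. When belief occurs only positively, satisfiability at $0<p<1$ is decidable if and only if $p$ is a computable *irrational* number. It is thus undecidable at $0.7$ and decidable at $1/\sqrt2$. No computable time bound covers all these decidable cases, even for polynomial-time computable thresholds.

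## 1 Introduction

*Definite descriptions*, like 'the winner of the lottery', and *individual names*, like 'Jack the Ripper', can be used by someone who does not know which object they refer to, or whether they refer at all. In a possible-world semantics, such terms are *non-rigid designators*: their value changes from state to state, and may be undefined in some. Description logics (DLs) with possibly non-denoting terms are known as *free* DLs [2].

Artale and Mazzullo [1] combined free DLs with modal operators. They proved that, without the *rigid designator assumption* (RDA), the epistemic logic $\mathbf{S5}_{\mathcal{ALCO}^\iota_u}$ is NExpTime-complete, whereas its temporal counterpart is undecidable. They also proposed studying non-normal attitudes, which avoid logical omniscience, and the lightweight language $\mathcal{ELO}^\iota_u$. Their positive result has since been extended to several agents [3], and decidability to the monodic guarded and two-variable counting fragments [4]. The undecidability results that we know of in this setting need either unboundedly long chains of states [1, 3, 5] or two independent accessibility relations [6].

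A standard non-normal attitude is *threshold belief*, where an agent believes whatever is sufficiently probable. First-order logic with probabilities on worlds [7] is highly undecidable, already with equality and one constant [8], but that language has arbitrarily many variables and real arithmetic. Decidability is regained in DLs without nominals that apply probabilities only to concepts [9], and more generally in monodic extensions of decidable equality-free fragments [10].

In this paper, we extend $\mathbf{S5}_{\mathcal{ALCO}^\iota_u}$ by one belief operator with a fixed threshold $p$, interpreted over one discrete distribution. We prove that:

(i) for every real $0<p<1$, one non-rigid name makes satisfiability undecidable, both without role names (Theorem 3) and for $\mathcal{ELO}$ ontologies (Theorem 6);

(ii) for $0<p<1$, the fragment with only *positive* occurrences of belief is decidable exactly when $p$ is computable and irrational (Theorem 5), with no common computable time bound (Theorem 7);

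(iii) non-rigidity is responsible, since with the RDA and without descriptions the logic is decidable for every computable $p$ (Theorem 2).

For computable thresholds, the picture is as follows.

| Threshold | RDA, no descriptions | Positive formulas | All formulas |
|---|---|---|---|
| $p=1$ [1] | decidable | decidable | decidable |
| $0<p<1$, irrational | decidable | decidable | undecidable |
| $0<p<1$, rational | decidable | undecidable | undecidable |

Our lower bounds reduce from Hilbert's tenth problem. The closest earlier argument is due to Bednarczyk et al. [11], for finite satisfiability in two-variable logic with the quantifier 'exactly 50%'. From them we take the ideas of comparing two sets by padding them up to the threshold, and of multiplying along a functional relation. Our language has neither exact probabilities nor equality between worlds, and our models may be infinite. We therefore use inequalities only, which also lets us reach irrational thresholds. Yang [12] points out that equality-based reductions break down at such thresholds in a related logic. Diophantine equations are also encoded with non-rigid constants in [6], for fusions of modal logics. Our upper bounds add weights to the quasimodels of [1] and to their multiset version [4].

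Section 2 defines the logic, and Section 3 illustrates it with examples. Section 4 establishes the decidable cases, and Section 5 the lower bounds. Section 6 discusses open questions.

## 2 Free Description Logics with Threshold Belief

### 2.1 Syntax and semantics

We add a *belief operator* $\mathsf B$ to the language of [1]. With $A$, $r$ and $a$ ranging over concept, role and individual names, and $u$ the universal role, *terms* and *concepts* are given by

$$\tau ::= a\mid \iota C,\qquad C::=A\mid\{\tau\}\mid\neg C\mid C\sqcap C\mid\exists r.C\mid\exists u.C\mid\Diamond C\mid\mathsf BC .$$

We use the abbreviations $\bot$, $\top$, $\sqcup$ and $\Box C=\neg\Diamond\neg C$. We identify the *concept inclusion* (CI) $C\sqsubseteq D$ with the concept $\neg\exists u.(C\sqcap\neg D)$, and write $C\equiv D$ for a pair of CIs. *Formulas* are the concepts built from CIs with $\neg$, $\sqcap$ (written $\wedge$), $\Diamond$ and $\mathsf B$.

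An *ontology* is a conjunction of formulas $\Box(C\sqsubseteq D)$. It is an *$\mathcal{ELO}$ ontology* if all its $C$ and $D$ are built from $\top$, $\bot$, concept names and nominals $\{a\}$ using only $\sqcap$, $\exists r$, $\Diamond$ and $\mathsf B$.

An *interpretation* $\mathfrak M=(W,\mu,\Delta,\mathcal I)$ consists of:

- a finite or countable set $W$ of *worlds*, with weights $\mu(w)>0$ that sum to $1$;
- a non-empty *domain* $\Delta$;
- for each $w\in W$, a DL interpretation $\mathcal I_w$ over $\Delta$, which may leave individual names undefined.

It is *total* if all names are defined at all worlds, and *finite* if $W$ and $\Delta$ are finite.

Fix a *threshold* $p\in(0,1]$. The Boolean and existential constructors have their usual meaning, with $u^{\mathcal I_w}=\Delta\times\Delta$. The term $\iota C$ denotes $d$ at $w$ if $C^{\mathcal I_w}=\{d\}$, and is otherwise undefined. The nominal $\{\tau\}$ contains just the value of $\tau$, and is empty if there is none. Writing

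$$\Pr(C,d)=\mu(\{w\in W\mid d\in C^{\mathcal I_w}\}),$$

we set

$$(\Diamond C)^{\mathcal I_w}=\{d\mid d\in C^{\mathcal I_v}\text{ for some }v\in W\},\qquad(\mathsf BC)^{\mathcal I_w}=\{d\mid \Pr(C,d)\ge p\}.$$

When the extension of a concept $C$ does not depend on the world, as in these two cases, we simply write $d\in C$.

**Definition 1.** An interpretation satisfies the *RDA* if every name that is defined at some world has the same value at all worlds.

**Remark 1.** At $p=1$, the operators $\mathsf B$ and $\Box$ coincide. Countable universal frames suffice for $\mathbf{S5}$, so we obtain exactly the logic $\mathbf{S5}_{\mathcal{ALCO}^\iota_u}$ of [1].

**Remark 2.** We can interpret a finite set $\mathcal Y$ of fresh concept names *at random*. Let $\mathfrak M$ be finite, and let $\nu_{w,d}$ be a distribution on $2^{\mathcal Y}$, for each $w$ and $d$. Replace $w$ by copies $(w,\eta)$, for $\eta\colon\Delta\to2^{\mathcal Y}$, of weight $\mu(w)\prod_d\nu_{w,d}(\eta(d))$, and discard those of weight $0$. At $(w,\eta)$, put $d$ into $Y$ iff $Y\in\eta(d)$. Concepts without names from $\mathcal Y$ keep their extensions and probabilities.

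### 2.2 Formula satisfiability problems and reductions

An interpretation *$p$-satisfies* a concept, and in particular a formula, if the concept is non-empty at some world under threshold $p$. We omit $p$ if $\mathsf B$ does not occur. The *$p$-satisfiability problem* asks whether a given formula is $p$-satisfied in some interpretation. The threshold is not part of the input, and the RDA is assumed only where stated.

A formula $\varphi$ is *positive* if every occurrence of $\mathsf B$ is under an even number of negations and outside all descriptions. For example, an $\mathcal{ELO}$ ontology is positive iff $\mathsf B$ occurs only on right-hand sides. A positive formula stays satisfied when the threshold is lowered. We define its *value* as

$$\mathrm{val}(\varphi)=\sup(\{0\}\cup\{p\in(0,1]\mid\varphi\text{ is $p$-satisfiable}\}).$$

Thus $\varphi$ is $p$-satisfiable for $p<\mathrm{val}(\varphi)$, and not for $p>\mathrm{val}(\varphi)$.

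We first separate belief from the rest of the formula. Given a set $\Gamma$ of pairs of concept names, consider the following conditions, for all $(R,A)\in\Gamma$ and $d\in\Delta$:

- **N1** if $d\in\Diamond R$, then $\Pr(A,d)\ge p$;
- **N2** if $d\notin\Diamond R$, then $\Pr(A,d)<p$.

**Lemma 1.** *From a formula $\varphi$ one can compute a concept $\psi$ without $\mathsf B$ and $\iota$, and a set $\Gamma$ of pairs $(R,A)$ with $\Diamond R$ and $A$ occurring in $\psi$, such that for every $p$:*

*(i) any interpretation that $p$-satisfies $\varphi$ can be made to satisfy $\psi$, **N1** and **N2** by interpreting the fresh symbols;*

*(ii) any interpretation that satisfies $\psi$, **N1** and **N2** also $p$-satisfies $\varphi$, and **N2** is not needed if $\varphi$ is positive.*

*If $\varphi$ has no descriptions, then $\psi$ has no new individual names.*

*Proof.* For each subconcept $\mathsf BC_i$ of $\varphi$, put a pair $(R_i,A_i)$ of fresh names into $\Gamma$. Let $C^\flat$ result from $C$ by replacing every maximal $\mathsf BC_i$ with $\Diamond R_i$. Take the conjunction of $\varphi^\flat$ and all $\Box(A_i\equiv C_i^\flat)$.

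For (i), interpret $R_i$ as $\mathsf BC_i$ and $A_i$ as $C_i$. For (ii), **N1** and **N2** give, by induction, that $C^\flat$ and $C$ have the same extension. If $\varphi$ is positive, the same induction with **N1** alone shows that $C^\flat$ is contained in $C$ for occurrences under an even number of negations, and contains $C$ for the others.

It remains to remove descriptions, innermost first. Replace $\{\iota C\}$ by $C\sqcap(C\sqsubseteq\{a_C\})$, with $a_C$ fresh, and add the conjunct $\Box(\exists u.C\sqsubseteq\exists u.(C\sqcap\{a_C\}))$. This conjunct can always be satisfied by choosing the values of $a_C$, and it makes the replacement equivalent to $\{\iota C\}$. ∎

## 3 Motivations and examples

**Lottery scenario.** In Kyburg's lottery [13], it is known that somebody wins, while each person is believed to lose:

$$\Box(\top\sqsubseteq\exists u.\{\mathsf{winner}\})\wedge(\top\sqsubseteq\mathsf B\neg\{\mathsf{winner}\}).$$

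This positive formula is unsatisfiable with the RDA. Without the RDA, it is $p$-satisfiable for every $p<1$, but only with at least $1/(1-p)$ participants. Its value is $1$, yet it is not $1$-satisfiable. We will see that values can always be approximated, and that the difficulty lies in telling whether they are attained.

**Counting scenario.** Let $\mathsf{Entrant}$ have the same extension at all worlds, and let $\mathsf{Rain}$ hold, at each world, of everything or of nothing. The CI

$$\mathsf{Entrant}\sqsubseteq\mathsf B((X\sqcap\neg\mathsf{Rain})\sqcup\{\mathsf{winner}\})\sqcap\neg\mathsf B(X\sqcup\mathsf{Rain})$$

implies that each entrant is more likely to win than it is to rain, whatever the threshold. No two entrants win at the same world. Hence, with $k\geq 1$ entrants, the probability that one of them wins exceeds $k$ times the probability of rain. A non-rigid name thus multiplies a probability by a cardinality.

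## 4 Reasoning with positive belief or rigid designators

Fix $\psi$ and $\Gamma$ as in Lemma 1, and let $\mathsf{con}(\psi)$ be the set of subconcepts of $\psi$. A *type* is a set $t\subseteq\mathsf{con}(\psi)$ such that, for all concepts of the displayed forms in $\mathsf{con}(\psi)$:

- **C1** $\neg C\in t$ iff $C\notin t$;
- **C2** $C\sqcap D\in t$ iff $C,D\in t$;
- **C3** $\Diamond C\in t$ whenever $C\in t$.

Let $N$ be the number of types. A type is *named* if it contains a nominal. Its *profile* is the set of its members of the form $\Diamond C$. As in [1], a *quasistate* is a non-empty set $T$ of types such that:

- **Q1** each nominal belongs to at most one type in $T$;
- **Q2** if $\exists r.C\in t\in T$, then there is $t'\in T$ with $C\in t'$ and $t\to_r t'$, where $t\to_rt'$ means that $D\in t'$ implies $\exists r.D\in t$, for all $\exists r.D\in\mathsf{con}(\psi)$;
- **Q3** for $t\in T$ and $\exists u.C\in\mathsf{con}(\psi)$, we have $\exists u.C\in t$ iff $C$ belongs to some type in $T$.

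We write $T_s$ for the set of types in $T$ with profile $s$. A set $\mathcal T$ of quasistates is *saturated* if all its members have the same set $S$ of profiles, and:

- **S1** $\psi$ belongs to a type of some $T\in\mathcal T$;
- **S2** if $\Diamond C\in s\in S$, then $C$ belongs to a type in $T_s$, for some $T\in\mathcal T$.

In an interpretation satisfying $\psi$, let $\mathrm{tp}(w,d)$ be the set of subconcepts that hold of $d$ at $w$, and let $T(w)=\{\mathrm{tp}(w,d)\mid d\in\Delta\}$. By the semantics, the $T(w)$ form a saturated set of quasistates, and each named type in $T(w)$ is realised at $w$ by exactly one element. The profile of $\mathrm{tp}(w,d)$ does not depend on $w$. We write $\Delta_s$ for the set of elements with profile $s$.

We now add counting. A *census* $k$ assigns a number $k_s\in\{1,2,\dots,\infty\}$ to each profile in a non-empty set $S$. It is *finite* if all $k_s$ are. A *layout* for $k$ is a pair $q=(T,\sigma)$, where $T$ is a quasistate whose set of profiles is $S$ and, for each $s\in S$:

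- **L1** $\sigma(s)\in T_s$ and $|T_s|\le k_s$;
- **L2** $\sigma(s)$ is not named if $|T_s|<k_s$.

Let $\Lambda(k)$ be the finite set of layouts for $k$. A set of layouts is *saturated* if the set of its quasistates is.

A layout gives each type in $T_s$ to one element, and gives $\sigma(s)$ to the remaining $k_s-|T_s|$ elements of profile $s$. The fraction of elements of profile $s$ that lie in $A$ is then

$$\mathrm{fr}_k(q,s,A)=\alpha+\frac{|\{t\in T_s\mid A\in t\}|-\alpha|T_s|}{k_s},\tag{1}$$

where $\alpha=1$ if $A\in\sigma(s)$, and $\alpha=0$ otherwise. For $k_s=\infty$, we read (1) as $\alpha$. For a distribution $x$ on $\Lambda(k)$, we put $\mathrm{fr}_k(x,s,A)=\sum_qx(q)\,\mathrm{fr}_k(q,s,A)$.

**Proposition 1.** *Let $k$ be a finite census, and $x$ a distribution on $\Lambda(k)$ with saturated support. Then $\psi$ is satisfied in a finite interpretation whose set of profiles is $S$, and in which $\Pr(A,d)=\mathrm{fr}_k(x,s,A)$ for all $d\in\Delta_s$ and all concept names $A$ of $\psi$.*

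*Proof.* Let $\Delta$ be a disjoint union of sets $\Delta_s$ of size $k_s$. The worlds are the pairs $(q,\rho)$, where $q=(T,\sigma)$ is in the support of $x$, and $\rho$ maps each $\Delta_s$ onto $T_s$ so that every type other than $\sigma(s)$ has exactly one preimage. The weight $x(q)$ is divided equally among the worlds $(q,\rho)$. At $w=(q,\rho)$, define:

- $A^{\mathcal I_w}=\{d\mid A\in\rho(d)\}$;
- $r^{\mathcal I_w}=\{(d,e)\mid\rho(d)\to_r\rho(e)\}$;
- $a^{\mathcal I_w}$ is the $d$ with $\{a\}\in\rho(d)$, if there is one. It is unique by **Q1** and **L2**.

**Claim 1.** *For $C\in\mathsf{con}(\psi)$ and $w=(q,\rho)$, we have $d\in C^{\mathcal I_w}$ iff $C\in\rho(d)$.*

*Proof of Claim 1.* We use induction on $C$. Concept names and nominals are covered by the definition, and Booleans by **C1** and **C2**. The cases $\exists r.D$ and $\exists u.D$ follow from **Q2** and **Q3**, since $\rho$ is onto $T$.

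Let $C=\Diamond D$ and $d\in\Delta_s$. If $D$ holds of $d$ at $(q',\rho')$, then $D\in\rho'(d)$. By **C3**, $\Diamond D\in s\subseteq\rho(d)$. Conversely, let $\Diamond D\in s$. By **S2**, there are $q'=(T',\sigma')$ in the support and $t\in T'_s$ with $D\in t$. Some world $(q',\rho')$ has $\rho'(d)=t$, and $D$ holds of $d$ there. ∎

By the claim and **S1**, $\psi$ is satisfied, and the elements of $\Delta_s$ have profile $s$. For fixed $q$, the set of maps $\rho$ is closed under permutations of $\Delta_s$. So the fraction of these maps with $A\in\rho(d)$ is the same for all $d\in\Delta_s$. It therefore equals $\mathrm{fr}_k(q,s,A)$. ∎

**Theorem 1.** *The value of every positive formula is rational, and it can be computed from the formula to any given precision. Hence $p$-satisfiability of positive formulas is decidable for every computable irrational $p\in(0,1)$.*

*Proof.* Let $\psi$ and $\Gamma$ come from a positive $\varphi$. Call a census $k$ *admissible* if $\Lambda(k)$ is saturated. For such $k$, let

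$$v(k)=\max_x\ \min\big(\{1\}\cup\{\mathrm{fr}_k(x,s,A)\mid (R,A)\in\Gamma,\ \Diamond R\in s\in S\}\big),$$

where $x$ ranges over the distributions on $\Lambda(k)$. This is the optimum of a linear program with rational coefficients, so it is a rational number computable from $k$.

**Claim 2.** *(a) If $k$ is finite and admissible and $0<p<v(k)$, then $\varphi$ is $p$-satisfiable.*

*(b) If $\varphi$ is $p$-satisfiable, then $v(k)\ge p$ for some admissible $k$.*

*(c) For admissible $k$ and an integer $c>N$, the census $k|c$ with entries $\min(k_s,c)$ is admissible, and $|v(k)-v(k|c)|\le N/c$.*

*Proof of Claim 2.* (a) Mix an optimal $x$ with a small multiple of the uniform distribution on $\Lambda(k)$. The support becomes saturated, and the minimum stays above $p$. Proposition 1 gives an interpretation satisfying $\psi$ and **N1**, and Lemma 1 applies.

(b) Take an interpretation satisfying $\psi$ and **N1**, and let $k_s=|\Delta_s|$, or $\infty$ if $\Delta_s$ is infinite. Fix $j>N$, and a $j$-element subset $D_s$ of each infinite $\Delta_s$. We draw a layout $(T,\sigma)$ at random. First draw $w$ according to $\mu$, and put $T=T(w)$. Let $n_w(t)$ be the number of elements of type $t$ at $w$. Then choose each $\sigma(s)$ independently, as follows.

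- If $k_s=|T_s|$, take any type in $T_s$.
- If $|T_s|<k_s<\infty$, take $t\in T_s$ with probability $(n_w(t)-1)/(k_s-|T_s|)$. This is $0$ for named $t$.
- If $k_s=\infty$, discard from $D_s$ the at most $N$ elements whose type at $w$ is named. Take the type at $w$ of a uniformly chosen remaining element.

The result is always in $\Lambda(k)$, and every $T(w)$ occurs, so $k$ is admissible. Let $x$ be the distribution of the result, and let $(R,A)\in\Gamma$ and $\Diamond R\in s$.

If $k_s$ is finite then, given $w$, the expected number of elements to which the layout gives $t\in T_s$ is $n_w(t)$. So $\mathrm{fr}_k(x,s,A)$ is the average of $\Pr(A,d)$ over $\Delta_s$, which is at least $p$ by **N1**.

If $k_s=\infty$ then, given $w$, we have $A\in\sigma(s)$ with probability at least $(|D_s\cap A^{\mathcal I_w}|-N)/j$. So $\mathrm{fr}_k(x,s,A)\ge p-N/j$, again by **N1**.

Thus $v(k)\ge p-N/j$ for all $j>N$, and $v(k)\ge p$.

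(c) Since $|T_s|\le N<c$, we have $\Lambda(k|c)=\Lambda(k)$. The numerator in (1) has absolute value at most $N$, so each fraction changes by at most $N/c$. The same bound then holds for $v$. ∎

If no census is admissible, then $\mathrm{val}(\varphi)=0$ by (b), and by (c) we can detect this case. Otherwise, the claim gives $\mathrm{val}(\varphi)=\sup_kv(k)$, with $k$ ranging over the admissible censuses. Restricting to the finitely many $k$ with entries at most $c$ approximates the value to within $N/c$.

For rationality, take admissible $k^1,k^2,\dots$ with $v(k^i)\to\mathrm{val}(\varphi)$. Passing to a subsequence, we may assume that they share $S$ and that each entry is constant or tends to $\infty$. Let $k$ be the limit. For each $c>N$ and all large $i$, we have $k^i|c=k|c$. Hence $\Lambda(k)=\Lambda(k^i)$, so $k$ is admissible, and $|v(k^i)-v(k)|\le2N/c$. It follows that $\mathrm{val}(\varphi)=v(k)$, which is rational.

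Finally, an irrational $p$ differs from $\mathrm{val}(\varphi)$. We approximate both numbers until they are separated, and accept iff $p$ is the smaller. ∎

With rigid names, no profile needs a count other than 'one' or 'many'. This gives the following counterpart of the results in [9, 10].

**Theorem 2.** *For every computable $p\in(0,1]$, $p$-satisfiability with the RDA of formulas without descriptions is decidable.*

*Proof.* Express the RDA by adding $\Box(\Diamond\{a\}\sqsubseteq\{a\})$ for each name $a$ of the formula, and apply Lemma 1. Call a saturated set $\mathcal T$ *rigid* if there is $S_0\subseteq S$ such that, for all $T\in\mathcal T$, the set $T_s$ is a singleton for $s\in S_0$ and has no named types for $s\notin S_0$.

We show that the formula is $p$-satisfiable iff there are a rigid $\mathcal T$ and positive reals $x_T$ and $y_{T,t}$, for $t\in T\in\mathcal T$, such that, for all $T\in\mathcal T$, $s\in S$ and $(R,A)\in\Gamma$,

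$$\sum_{T'} x_{T'}=1,\qquad\sum_{t\in T_s}y_{T,t}=x_T,\qquad \sum_{T'}\ \sum_{t\in T'_s,\,A\in t}y_{T',t}\ge p\ \text{ iff }\ \Diamond R\in s.\tag{2}$$

$(\Rightarrow)$ The set of all $T(w)$ is rigid, with $S_0$ consisting of the profiles that contain some $\Diamond\{a\}$. Let $x_T=\mu(\{w\mid T(w)=T\})$. For $t\in T_s$, let $y_{T,t}$ be the average of $\mu(\{w\mid T(w)=T,\ \mathrm{tp}(w,d)=t\})$ over $d$ in a finite set $D_s\subseteq\Delta_s$. We choose $D_s$ large enough to make these finitely many averages positive. The last sum in (2) is the average of $\Pr(A,d)$ over $D_s$, so (2) follows from **N1** and **N2**.

$(\Leftarrow)$ Take an integer $c>N$ with $c\,y_{T,t}\ge x_T$ for all $T$ and $t$. Put $k_s=1$ on $S_0$, and $k_s=c$ elsewhere. Draw $T$ with probability $x_T$. Independently for each $s\notin S_0$, let $\sigma(s)=t$ with probability $(c\,y_{T,t}/x_T-1)/(c-|T_s|)$. Given $T$, the expected fraction of elements of profile $s$ that receive $t$ is $y_{T,t}/x_T$. By (2), Proposition 1 yields an interpretation satisfying $\psi$, **N1** and **N2**.

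There are finitely many $\mathcal T$. For each, (2) is a system of strict and non-strict linear constraints. Fourier–Motzkin elimination reduces its solvability to comparisons of $p$ with rationals, which are decidable for a fixed computable $p$. ∎

## 5 Undecidability with one non-rigid designator

We use the Davis–Putnam–Robinson–Matiyasevich theorem [14] in the following form: from a program one can compute an integer polynomial $h(z_1,\dots,z_\ell)$, with $\ell\geq1$, that has a root iff the program halts. Throughout, *root* means a root in the positive integers.

Write $h=h_1-h_2$, where $h_1$ and $h_2$ are non-zero polynomials with non-negative coefficients, and let

$$f=2z_1\cdots z_\ell\,(h_1^2+h_2^2),\qquad g=z_1\cdots z_\ell\,(4h_1h_2+1).$$

Then $g-f=z_1\cdots z_\ell(1-2h^2)$. For every tuple $\bar k$ of positive integers, therefore,

$$f(\bar k)\le g(\bar k)\iff h(\bar k)=0\iff f(\bar k)<g(\bar k).\tag{3}$$

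Write $f$ and $g$ as sums of products of variables, using repetition instead of coefficients and exponents. We regard all these *summands* as distinct. Each of them contains every variable.

The *positions* are $0$ and the pairs $(M,j)$, where $M$ is a summand and $1\le j\le\deg M$. For $e=(M,j)$, let $i(e)$ be the index of the $j$-th variable of $M$. Let $e^-=(M,j-1)$ if $j>1$, and $e^-=0$ if $j=1$.

Take an individual name $a$, concept names $G_1,\dots,G_\ell$, and a concept name $P_e$ for each position. Let $K_i$ stand for either $\mathsf BG_i$ or $\Diamond G_i$. Its cardinality will be the value of $z_i$. Define the *events*

$$E_e=\exists u.\Big(\{a\}\sqcap K_{i(e)}\sqcap P_e\sqcap\mathop{\sqcap}_{e'\ne e}\neg P_{e'}\Big),$$

omitting $K_{i(e)}$ for $e=0$, and put $E_M=E_{(M,\deg M)}$. At each world, an event holds of everything or of nothing, so we can write $\Pr(E_e)$. Since $a$ has at most one value at each world, distinct events are disjoint and, for $e\neq0$,

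$$\Pr(E_e)=\sum_{d\in K_{i(e)}}\Pr(E_e\sqcap\{a\},d).\tag{4}$$

A *comparison* $U\colon C\prec D$, where $U$ is $\top$ or some $K_i$, *holds weakly* if $\Pr(C,d)\le\Pr(D,d)$ for all $d\in U$. It *holds strictly* if all these inequalities are strict. We use the following comparisons, in each of which the two sides are disjoint:

- **(H0)** $\top\colon\ \bot\prec E_0$;
- **(H1)** $K_{i(e)}\colon\ E_{e^-}\prec E_e\sqcap\{a\}$, for each position $e$ in a summand of $f$;
- **(H2)** $K_{i(e)}\colon\ E_e\sqcap\{a\}\prec E_{e^-}$, for each position $e$ in a summand of $g$;
- **(H3)** $\top\colon\ \bigsqcup_{M\text{ in }f}E_M\prec\bigsqcup_{M\text{ in }g}E_M$.

**Lemma 2.** *For either choice of the $K_i$ and every threshold:*

*(i) If, in some interpretation, all $K_i$ are non-empty, $\Pr(E_0)>0$, and the comparisons hold weakly, then $(|K_1|,\dots,|K_\ell|)$ is a root of $h$.*

*(ii) If $h$ has a root and $0<\delta<1$, then there is a finite total interpretation with $|\Delta|\ge2$ in which all $K_i$ are non-empty and the comparisons hold strictly. It has an* idle *world, of weight at least $1-\delta$, at which no event holds.*

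*Proof.* (i) Let $k_i=|K_i|$ and $\varepsilon=\Pr(E_0)$. For $e$ in a summand $M$ of $f$, (4) and (H1) give $\Pr(E_e)\ge k_{i(e)}\Pr(E_{e^-})$. By induction along $M$, these probabilities are positive. They are also at most $1$, and $M$ contains every variable, so all $k_i$ are finite. Moreover, $\Pr(E_M)\ge M(\bar k)\varepsilon$.

For a summand $M$ of $g$, (4) and (H2) give $\Pr(E_M)\le M(\bar k)\varepsilon$ in the same way. Since events are disjoint, (H3) yields $f(\bar k)\varepsilon\le g(\bar k)\varepsilon$. Now apply (3).

(ii) Let $\bar k$ be a root. By (3), there is $\lambda>1$ with

$$\sum_{M\text{ in }f}\lambda^{\deg M}M(\bar k)<\sum_{M\text{ in }g}\lambda^{-\deg M}M(\bar k).\tag{5}$$

Let $\Delta=\{0,\dots,\max_ik_i\}$, and interpret $G_i$ as $\{1,\dots,k_i\}$ at every world. Then $K_i$ has this extension too. The worlds are:

- a world where $a$ denotes $0$ and $P_0$ is $\Delta$;
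- for each $e\ne0$ and $d\in K_{i(e)}$, a world $(e,d)$ where $a$ denotes $d$ and $P_e$ is $\Delta$;
- the idle world, where $a$ denotes $0$.

At each world, all other $P_{e'}$ are empty, and all other individual names denote $0$.

Give the first world weight $\varepsilon>0$. Proceeding along each summand, give $(e,d)$ weight $\lambda\Pr(E_{e^-})$ in the case of $f$, and $\lambda^{-1}\Pr(E_{e^-})$ in the case of $g$. All these weights are proportional to $\varepsilon$. Choose $\varepsilon$ so that they sum to at most $\delta$, and give the rest to the idle world.

Then (H0)–(H2) hold strictly by construction. Since $\Pr(E_M)=\lambda^{\pm\deg M}M(\bar k)\varepsilon$, (H3) holds strictly by (5). ∎

It remains to express comparisons. Our first encoding does not use $\Diamond$, so it applies to the language of [1] itself, with $\Box$ read as belief.

**Theorem 3.** *For every real $p\in(0,1)$, $p$-satisfiability is undecidable. This holds already for formulas with one individual name and without role names, descriptions or $\Diamond$.*

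*Proof.* Put $K_i=\mathsf BG_i$. Let $\varphi_h$ be the conjunction of all $\top\sqsubseteq\exists u.K_i$ and, for each comparison $U\colon C\prec D$, the following CI, with its own fresh concept name $X$:

$$U\sqsubseteq\mathsf B((X\sqcap\neg C)\sqcup D)\sqcap\neg\mathsf B(X\sqcup C).$$

We show that $\varphi_h$ is $p$-satisfiable iff $h$ has a root.

$(\Rightarrow)$ For $d\in U$, the CI gives

$$\Pr(X\sqcap\neg C,d)+\Pr(C,d)<p\le\Pr(X\sqcap\neg C,d)+\Pr(D,d).$$

So all comparisons hold strictly. In particular, $\Pr(E_0)>0$, and Lemma 2(i) applies.

$(\Leftarrow)$ Apply Lemma 2(ii) with $\delta=\min(p,1-p)$. By Remark 2, we can interpret each $X$ at random at the idle world, and as empty elsewhere, so that

$$\Pr(X,d)=p-\tfrac12\big(\Pr(C,d)+\Pr(D,d)\big).$$

This is possible because the right-hand side lies in $[0,p]$ and the idle world has weight at least $p$. Now $X$ is disjoint from $C$ and $D$. Hence $\Pr(X\sqcup C,d)<p<\Pr((X\sqcap\neg C)\sqcup D,d)$ for all $d\in U$. ∎

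The formula $\varphi_h$ uses belief negatively. By Theorem 1, this cannot be avoided at computable irrational thresholds. At rational ones, it can.

**Theorem 4.** *From $h$ and a rational $p\in(0,1)$ one can compute a positive formula $\varphi^+_{h,p}$, with one individual name and without role names or descriptions, such that the following are equivalent:*

*(a) $h$ has a root;*

*(b) $\mathrm{val}(\varphi^+_{h,p})>p$;*

*(c) $\varphi^+_{h,p}$ is $p$-satisfiable.*

*Proof.* Let $p=m/n$ with $0<m<n$, and put $K_i=\Diamond G_i$. For each comparison $U\colon C\prec D$, take fresh concept names $Y_1,\dots,Y_n$. For $J\subseteq\{1,\dots,n\}$, let $Y_J$ be the conjunction of the $Y_j$ with $j\in J$. Consider the formulas:

- **(P1)** $U\sqsubseteq\mathsf BY_j$, for $1\le j\le n$;
- **(P2)** $\Box(Y_J\sqcap C\sqsubseteq\bot)$, for $|J|=m$;
- **(P3)** $\Box(Y_J\sqsubseteq D)$, for $|J|=m+1$;
- **(P4)** $\Box(Y_J\sqsubseteq\bot)$, for $|J|=m+2$.

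Let $\varphi^+_{h,p}$ be their conjunction over all comparisons, together with $\top\sqsubseteq\Diamond E_0$ and all $\top\sqsubseteq\exists u.K_i$. It is positive, so (b) implies (c).

(c) $\Rightarrow$ (a). Fix $d\in U$, and let $1_C(w)$ and $1_D(w)$ indicate whether $C$ and $D$ hold of $d$ at $w$. By (P2)–(P4), at most $m+1_D(w)-1_C(w)$ of the $Y_j$ hold of $d$ at $w$. Taking expectations and using (P1), we get

$$m=np\le\sum_j\Pr(Y_j,d)\le m+\Pr(D,d)-\Pr(C,d).$$

So all comparisons hold weakly. Since all worlds have positive weight, $\Pr(E_0)>0$, and Lemma 2(i) applies.

(a) $\Rightarrow$ (b). Take an interpretation from Lemma 2(ii). For each comparison, world $w$ and element $d$, use Remark 2 to put $d$ into a uniformly chosen set of exactly $m+1_D(w)-1_C(w)$ of the $Y_j$. As $C$ and $D$ are disjoint, (P2)–(P4) hold. For $d\in U$,

$$\Pr(Y_j,d)=\frac{m+\Pr(D,d)-\Pr(C,d)}{n}>p.$$

There are finitely many of these probabilities, so (P1) holds at some threshold above $p$. ∎

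**Theorem 5.** *Let $p\in(0,1)$. Then $p$-satisfiability of positive formulas is decidable iff $p$ is computable and irrational.*

*Proof.* By Theorems 1 and 4, it only remains to show that decidability makes $p$ computable. For $0<m<n$, take the conjunction of $\top\sqsubseteq\mathsf BY_j$, for $1\le j\le n$, and $\Box(Y_J\sqsubseteq\bot)$, for $|J|=m+1$. By the two arguments of the previous proof, it is $p$-satisfiable iff $p\le m/n$. A decision procedure therefore compares $p$ with any rational. ∎

Next, we show that passing to a lightweight language does not help. We use the observation of [9] that probability thresholds create disjunctions in $\mathcal{EL}$, and we remove the universal role with a spy point, as in [3].

**Theorem 6.** *For every real $p\in(0,1)$, $p$-satisfiability of $\mathcal{ELO}$ ontologies with one individual name is undecidable. For rational $p\in(0,1)$, this holds even if $\mathsf B$ occurs only on right-hand sides.*

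*Proof.* Let $\varphi$ be $\varphi_h$ for the first statement, and $\varphi^+_{h,p}$ for the second. Let $\psi$ and $\Gamma$ be given by Lemma 1. They contain no role names and no individual name other than $a$.

Fix $n$ so large that $m=\lceil np\rceil$ satisfies $2\le m\le n-2$. These constants depend only on $p$. Let $\mathcal J_1$ be the set of cyclic intervals of length $m$ in $\mathbb Z_n$, and $\mathcal J_2$ the set of all other $m$-element subsets. Both sets are closed under rotation. Both are non-empty, since $\{0,\dots,m-2,m\}\in\mathcal J_2$.

Take fresh concept names $V_1$, $V_2$ and $Z_j$, for $j\in\mathbb Z_n$, and a role name $r$. For each $C\in\mathsf{con}(\psi)$, take fresh concept names $T_C$, $F_C$ and a role name $r_C$. The ontology $\mathcal O$ consists of the following CIs, each under $\Box$, where the subscripts of $T$, $F$ and $r$ range over $\mathsf{con}(\psi)$:

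- **(E1)** $\top\sqsubseteq\mathsf BZ_j$ for all $j$, and $\mathop{\sqcap}_{j\in J}Z_j\sqsubseteq V_b$ for $b\in\{1,2\}$ and $J\in\mathcal J_b$;
- **(E2)** $\top\sqsubseteq\exists r_C.\top$, $\ \exists r_C.\Diamond V_1\sqsubseteq T_C$, $\ \exists r_C.\Diamond V_2\sqsubseteq F_C$, $\ T_C\sqcap F_C\sqsubseteq\bot$;
- **(E3)** $T_A\equiv A$, $\ T_{\{a\}}\equiv\{a\}$, $\ T_{\neg C}\equiv F_C$, $\ T_{C\sqcap D}\equiv T_C\sqcap T_D$, $\ T_{\Diamond C}\equiv\Diamond T_C$;
- **(E4)** $\top\sqsubseteq\exists r.\{a\}$, $\ T_{\exists u.C}\sqsubseteq\exists r.T_C$, $\ T_C\sqsubseteq\exists r.(\{a\}\sqcap T_{\exists u.C})$, $\ \exists r.T_{\exists u.C}\sqsubseteq T_{\exists u.C}$;
- **(E5)** $\top\sqsubseteq\Diamond\exists r.T_\psi$;
- **(E6)** $\Diamond R\sqsubseteq\mathsf BA$ and, for the first statement only, $\mathsf BA\sqsubseteq\Diamond R$, for $(R,A)\in\Gamma$.

We show that $\mathcal O$ is $p$-satisfiable iff $h$ has a root.

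$(\Rightarrow)$ By (E1), the expected number of $Z_j$ that hold of an element is at least $np$. So at some world at least $m$ of them hold, and every element is in $\Diamond V_1$ or in $\Diamond V_2$. By (E2), $F_C$ is then the complement of $T_C$ at every world.

Now consider (E4) at a given world. If $T_C$ is empty, then so is $T_{\exists u.C}$. Otherwise, $T_{\exists u.C}$ contains the value of $a$, and hence every element. With (E3), induction shows that $T_C$ and $C$ have the same extension everywhere. By (E5) and (E6), Lemma 1(ii) applies. So $\varphi$ is $p$-satisfiable, and $h$ has a root.

$(\Leftarrow)$ The proofs of Theorems 3 and 4, with Lemma 1(i), give a finite total interpretation that satisfies $\psi$, **N1** and **N2** and has two distinct elements $d_1$, $d_2$. Interpret the $Z_j$ at random: at every world, the set of indices for $d_1$ is uniform in $\mathcal J_1$, and for every other element it is uniform in $\mathcal J_2$. By closure under rotation, $\Pr(Z_j,d)=m/n\ge p$.

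At every world, interpret $V_1$ as $\{d_1\}$, $V_2$ as its complement, $T_C$ as $C$, $F_C$ as $\neg C$, and $r$ as $\Delta\times\Delta$. Let the only $r_C$-successor of $d$ be $d_1$ if $C$ holds of $d$ at that world, and $d_2$ otherwise. Every element lies in exactly $m$ of the $Z_j$, so (E1) holds. The CIs (E2)–(E5) hold by these definitions, and (E6) holds by **N1** and **N2**. ∎

All interpretations constructed in these reductions are finite and total. The undecidability results therefore also hold over finite or total interpretations. We record three further consequences.

**Corollary 1.** *Let $p\in(0,1)$.*

*(i) With descriptions, $p$-satisfiability is undecidable even with the RDA.*

*(ii) The $p$-unsatisfiable formulas are not recursively enumerable, and no computable function bounds the domain size needed for the finitely $p$-satisfiable ones.*

*(iii) No algorithm outputs the value of a given positive formula as a fraction.*

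*Proof.* (i) Replace $\{a\}$ by $\{\iota A\}$, with $A$ fresh. No individual names remain.

(ii) The formula $\varphi_h$ is $p$-unsatisfiable iff the program encoded by $h$ does not halt. By Lemma 2(i), a bound on the domain size would bound a root of $h$.

(iii) Such an algorithm would decide condition (b) of Theorem 4. ∎

Finally, undecidability at the rationals limits the efficiency of Theorem 1, even when the threshold itself is easy to compute. The proof is a delayed diagonalisation in the style of Ladner [15].

**Theorem 7.** *For every computable $\theta\colon\mathbb N\to\mathbb N$ there is an irrational $p\in(0,1)$, whose first $j$ binary digits are computable in time polynomial in $j$, such that $p$-satisfiability of positive formulas is not decidable in time $O(\theta)$.*

*Proof.* Enumerate all pairs of a Turing machine and a constant $c\in\mathbb N$. Let $\mathcal A_i$ run the $i$-th machine for $c\,\theta(n)+c$ steps on inputs of length $n$, and reject unless that machine has accepted. We define $p=\sum_{i\geq 0}2^{-e_i}$ in stages, starting from $e_0=1$.

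At stage $i$, let $p_i=\sum_{j\le i}2^{-e_j}$. By Kleene's recursion theorem, we can compute a program that builds the polynomial $h$ encoding its own halting, runs $\mathcal A_i$ on $\varphi_i=\varphi^+_{h,p_i}$, and halts iff $\mathcal A_i$ rejects. Thus $h$ has a root iff $\mathcal A_i$ rejects $\varphi_i$. We run $\mathcal A_i$ on $\varphi_i$ and apply Theorem 4.

- If $\mathcal A_i$ accepts, then $\varphi_i$ is unsatisfiable at all thresholds from $p_i$ upwards. Put $b=1$.
- If $\mathcal A_i$ rejects, then $\mathrm{val}(\varphi_i)>p_i$. Use Theorem 1 to find an integer $b\geq1$ with $p_i+2^{-b}<\mathrm{val}(\varphi_i)$.

Let $e_{i+1}=2e_i+b+s$, where $s$ is the number of steps that the whole construction has taken so far.

Then $p_i<p<p_i+2^{-b}$, so in both cases $\mathcal A_i$ is wrong about the $p$-satisfiability of $\varphi_i$. The gaps between the $e_i$ are unbounded, so $p$ is irrational. If $e_{i+1}\le j$, then stage $i$ finds its $b$ within the first $j$ steps of the construction. Simulating these steps therefore yields the first $j$ digits of $p$ in polynomial time. ∎

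## 6 Discussion and Future Work

The decidability of $\mathbf{S5}_{\mathcal{ALCO}^\iota_u}$ does not survive lowering the threshold of belief from certainty to any $0<p<1$. One non-rigid name suffices for undecidability, even in $\mathcal{ELO}$ ontologies. For positive formulas, the obstacle is confined to one threshold per formula, namely its value. This number is always rational and can be approximated, but no algorithm identifies it exactly.

On the decidable side, we have not determined the complexity at particular thresholds. The numbers built in Theorem 7 are tailored to lie very close to rationals, so algebraic thresholds such as $1/\sqrt2$ may behave much better. On the undecidable side, we do not know whether the satisfiable formulas are recursively enumerable at rational thresholds, or whether Theorem 6 holds for every $0<p<1$ without $\Diamond$.

Finally, our lower bounds rely on the additivity of probability. They do not settle the neighbourhood semantics of the systems $\mathbf E$, $\mathbf M$, $\mathbf C$ and $\mathbf N$ suggested in [1]. It would be interesting to find purely qualitative principles of belief that already let a non-rigid name multiply.
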